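\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\rv}{{\bf r}}\newcommand{\dv}{{\bf d}}\newcommand{\hv}{{\bf h}}
\newcommand{\bv}{{\bf b}}\newcommand{\xv}{{\bf x}}\newcommand{\zv}{{\bf z}}
\newcommand{\uv}{{\bf u}}\newcommand{\wv}{{\bf w}}
\newcommand{\nuv}{{\bm\nu}}\newcommand{\betav}{{\bm\beta}}\newcommand{\dl}{{\bm\delta}}
\newcommand{\Am}{{\bf A}}\newcommand{\Bm}{{\bf B}}\newcommand{\Dm}{{\bf D}}
\newcommand{\Gm}{{\bf G}}\newcommand{\Mm}{{\bf M}}\newcommand{\Wm}{{\bf W}}
\newcommand{\Id}{{\bf I}}\newcommand{\E}{\mathbb{E}}\newcommand{\GG}{\mathbb{G}}

\begin{document}
\title{Blind Two-Dimensional Super-Resolution\\ Without Knowledge of the Waveform Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
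The existing theory of blind two-dimensional (2D) super-resolution requires the receiver to know a random subspace that contains the waveforms. This paper shows that the subspace can be both unknown and deterministic. We observe a single noisy sum of $R$ waveforms of time-bandwidth product $L$, with random orientations in the subspace and random continuous delay-Doppler shifts. We ask only that the ambiguity function of the subspace have one main lobe, and side lobes below an inverse power of $\log L$. For subspaces of polylogarithmic dimension, and for $R$ between a power of $\log L$ and $\sqrt L/\mathrm{polylog}(L)$, we give a polynomial-time algorithm that locates every shift to a vanishing fraction of a resolution cell, up to one unavoidable common translation. It also recovers the Gram matrix of the waveforms. When all components are echoes of one unknown signal and the noise is weak, it recovers that signal as well. The analogous statement for delays alone is false: recovery is possible because time-frequency shifts do not commute.
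\end{abstract}

\section{Introduction}
Super-resolution seeks the positions of point sources at a precision finer than the resolution cell of the measuring device. Convex methods achieve this for separated frequencies \cite{cfg,tbsr}. The work in \cite{hms} does so for the continuous delays and Doppler shifts of radar targets, given a known random probing signal.

In the blind problem the waveforms are unknown too. The standard remedy, which goes back to \cite{arr}, places them in a \emph{known} low-dimensional subspace, so that the problem lifts to a linear one. The authors of \cite{chi,ytw,vhl} follow this route in one dimension (1D). Suliman and Dai develop it for delay-Doppler shifts, without noise in \cite{sd1} and with noise in \cite{sd2}. They regard the problem as ill-posed in the absence of the subspace, and they ask in \cite{sd2} whether its randomness can at least be dispensed with. Yet one application that motivates their model is the interception of non-cooperative transmitters. Such a transmitter neither discloses its subspace nor has to draw it at random.

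Methods that work without a known subspace use other resources. The works in \cite{lb,wgy} observe many channels. The work in \cite{kzlw} uses one record, which must be polynomially longer than the unknown pulse. The methods in \cite{tg,gt} identify time-varying channels from a statistical model of the input, or from several receivers.

\subsection{Contributions and Related Work}
We prove that in 2D none of these resources is needed when the scene is random. There is one record, the waveforms are about as long as the record, and the subspace is fixed and unknown. Theorem~\ref{th:main} recovers the shifts and the Gram matrix of the waveforms. Theorem~\ref{th:wave} recovers the waveform when it is common to all paths. To our knowledge, these are the first guarantees for blind 2D super-resolution from one record in which the receiver has neither a subspace nor a statistical model for the waveforms.

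The starting point is classical \cite{tg,gt}: second-order statistics of the output have peaks at the differences of the shifts. Here these peaks have height about $1/R$. A deterministic waveform can have far more numerous and far higher side lobes, and these can be arranged to look like another scene. Our main observation is that the channel multiplies each side lobe by a Fourier coefficient of the true scene. These multipliers are too random for any imitation to keep the low-rank structure of the true peaks (Lemma~\ref{le:false}). A channel with delays alone has no such effect along the delay axis.

Several tools are borrowed. Intersecting translates of a difference set is a step of the sparse phase retrieval algorithm in \cite{joh}. Weak coherence and random supports are combined in \cite{cp}, for a known dictionary. We also use Esseen's method for small-ball probabilities \cite{esseen}, the counting argument of Erd\H{o}s and Tetali \cite{et}, and a moment computation of the kind in \cite{speicher}. No result of \cite{sd1,sd2} is used.

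\subsection{Paper Organization}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the assumptions and the theorems. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:proof} proves Theorem~\ref{th:main}, and Section~\ref{sec:con} concludes. The appendices prove two auxiliary lemmas and Theorem~\ref{th:wave}.

\subsection{Notations}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the $L^2(\mathbb R)$, Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Inner products are linear in the first argument. On $\mathbb R^2$, $|\cdot|$ is the maximum norm, and all distances refer to it. The letter $C$ denotes a numerical constant that may change from line to line.

\section{The Super-Resolution Problem}
\label{sec:model}
Let the waveforms have nominal duration $T$ and bandwidth $W$, and put $L=WT$. We measure time and delay in units of $1/W$, and Doppler shift in units of $1/T$. A resolution cell is then a unit square, and the shift domain of \cite{sd2} is $[-L/2,L/2]^2$. For $\rv=(\tau,f)$ define the unitary operator
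\[
(\Pi(\rv)u)(t)=e^{i2\pi f(t-\tau/2)/L}\,u(t-\tau).
\]
With $[\rv,\rv']:=\pi(f\tau'-f'\tau)/L$, we have
\begin{equation}
\label{eq:group}
\Pi(\rv)\Pi(\rv')=e^{i[\rv,\rv']}\Pi(\rv+\rv'),\qquad \Pi(\rv)^*=\Pi(-\rv).
\end{equation}
The receiver observes
\begin{equation}
\label{eq:model}
y=\sum_{j=1}^R c_j\,\Pi(\rv_j)s_j+\omega,\qquad s_j=\Dm\hv_j,\quad \|\hv_j\|=1,
\end{equation}
where $\omega$ is noise and $\Dm:\mathbb C^K\to L^2(\mathbb R)$ is an \emph{unknown} isometry. This is the continuous-time model of \cite{sd2}, with finite-energy waveforms in place of periodic ones. We write $\bv_j=c_j\hv_j$ and $\dv_{jk}=\rv_j-\rv_k$.

One ambiguity cannot be removed. For any $\rv_0$, (\ref{eq:group}) gives
\begin{equation}
\label{eq:amb}
y=\sum_{j=1}^R\Pi(\rv_j-\rv_0)\,\big(\Pi(\rv_0)\Dm\big)\betav_j+\omega,\qquad \betav_j:=e^{i[\rv_0,\rv_j]}\bv_j .
\end{equation}
We therefore seek, for some $\rv_0$, the shifts $\rv_j-\rv_0$ and the Gram matrix $\Gm_0=[\betav_k^H\betav_j]_{j,k}$ of the weighted waveforms in (\ref{eq:amb}).

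The ambiguity function of the subspace is the $K\times K$ matrix $\Am(\nuv)=\Dm^*\Pi(\nuv)\Dm$. It satisfies $\Am(-\nuv)=\Am(\nuv)^H$. We measure duration and bandwidth by
\[
\|u\|_*=\|u\|+L^{-1}\|tu\|+\|u'\|.
\]
Differentiation shows that
\begin{equation}
\label{eq:lip}
\|\Pi(\rv)u-u\|\le 2\pi|\rv|\,\|u\|_*,\qquad\text{and}\qquad \|\Pi(\rv)u\|_*\le C\|u\|_*\ \text{ for }|\rv|\le L .
\end{equation}

\section{Main Result}
\label{sec:main}
A single parameter controls all secondary quantities. Fix an integer
\[
Q\ge\max\{K,\ \log L,\ C_0\},
\]
where $C_0$ is a sufficiently large numerical constant. Fix also a main-lobe radius $\Delta\ge1$.

\begin{assumption}\normalfont\label{as:1}
(Waveforms) The isometry $\Dm$ is deterministic, and $\|s\|_*\le10\|s\|$ on its range. There is a scalar function $\psi$, vanishing for $|\nuv|>\Delta$, such that for all $\nuv$
\[
|\psi(\nuv)|\le1-Q^{-1}\min\{|\nuv|^2,1\},\qquad \|\Am(\nuv)-\psi(\nuv)\Id\|\le Q^{-50}.
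\]
\end{assumption}

\begin{assumption}\normalfont\label{as:2}
(Sources) The $\rv_j$ are uniform on $[-L/2,L/2]^2$, the $\hv_j$ are uniform on the unit sphere of $\mathbb C^K$, and all are independent. The gains are deterministic, with $\sum_j|c_j|^2=1$ and $Q^{-1}\le R|c_j|^2\le Q$.
\end{assumption}

\begin{assumption}\normalfont\label{as:3}
(Noise) We have $\omega=\sum_{p=1}^P\omega_p\varphi_p$ for a known orthonormal system $\{\varphi_p\}$. The $\omega_p$ are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ and independent of the sources. The variance is known, and $\sigma^2\max\{P,L\}\le Q$.
\end{assumption}

\subsection*{Remarks on the Assumptions:}
For $K=1$, Assumption~\ref{as:1} describes a thumbtack ambiguity function whose main lobe $\psi$ is unknown. As an illustration, take $K$ Gaussian trigonometric polynomials of period $L$ with $L$ harmonics, as in \cite{sd2}. Keep one period, tapered by $\cos(\pi t/L)$, and orthonormalize. The ambiguity function is then a scalar function of size $O(1/(1+|\nuv|))$ plus a fluctuation of size $O(K\sqrt{\log L/L})$. So the assumption holds with $\Delta=CQ^{50}$. It is much weaker than such randomness, since it survives any perturbation of the waveforms of size $Q^{-51}$ in $\|\cdot\|_*$. The perturbation may consist of tones, chirps or artificial echoes.

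The law of $\hv_j$ is the one used in \cite{sd2}. For $K=1$ it says that each path has a uniform phase. Assumption~\ref{as:3} allows the noise to have more energy than the whole signal.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and suppose that
\begin{equation}
\label{eq:cond}
R\ge Q^{25},\qquad L\ge Q^{300}\Delta^6R^2 .
\end{equation}
The algorithm of Section~\ref{sec:alg} uses only $y,L,R,Q,\Delta$ and the noise covariance. With probability at least $1-1/Q$, it stops after at most $Q^CL^6$ operations and returns $\hat\rv_1,\dots,\hat\rv_R$ and $\widehat\Gm$ such that, after relabeling and for some $\rv_0\in\{\rv_1,\dots,\rv_R\}$,
\[
\max_j|\hat\rv_j-(\rv_j-\rv_0)|\le 2Q^{-17},\qquad \|\widehat\Gm-\Gm_0\|_F\le CQ^{-3}.
\]
\end{theorem}

\begin{theorem}
\label{th:wave}
For every $\epsilon\in(0,1)$ there are $\alpha>0$ and $Q_\epsilon$ with the following property. In Theorem~\ref{th:main}, let $K=1$, let $s=\Dm1$ be the unknown waveform, and suppose that $Q\ge Q_\epsilon$ and $\E\|\omega\|^2\le1/Q_\epsilon$. Let $\hat\betav$ be a leading unit eigenvector of $\widehat\Gm$, and put
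\[
\widehat H=\sum_j\hat\beta_j\Pi(\hat\rv_j),\qquad \hat s=(\widehat H^*\widehat H+\alpha)^{-1}\widehat H^*y .
\]
Then $\min_\phi\|\hat s-e^{i\phi}\Pi(\rv_0)s\|\le\epsilon$ with probability at least $1-\epsilon$.
\end{theorem}

\subsection*{Remarks on Theorems~\ref{th:main} and \ref{th:wave}:}
If $K$, $\Delta$ and the dynamic range are polylogarithmic in $L$, then $Q$ can be taken polylogarithmic too. Condition (\ref{eq:cond}) then allows $R$ up to $\sqrt L/\mathrm{polylog}(L)$. If $R$ is a power of $L$ and the side lobes are polynomially small, one can take $Q$ to be a small power of $L$. The localization error is then polynomially smaller than a cell.

The second dimension is essential. Let $s_0$ be the waveform in the illustration above, with $K=1$. Let $H$ and $H'$ be independent channels with $R\approx L^{1/5}$ paths of equal strength and uniform delays, but no Doppler shifts. With high probability the delay differences of each channel are at least one apart. So passing $s_0$ through either channel adds side lobes of size only $O(\log L/R)$, and both outputs are admissible waveforms after normalization. Since $H(H's_0)=H'(Hs_0)$, no receiver can tell which of $H$ and $H'$ is the channel.

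An evaluation of $\langle y,\Pi(\nuv)y\rangle$ is counted as one operation. The proof of Theorem~\ref{th:main} is unchanged if $y$ is replaced by a discretization with $L^2$ error at most $1/L$, because the resulting error is absorbed by the term $E$ in Lemma~\ref{le:dec}.

The theorems have costs. The shifts are random, and $L$ is quadratic in $R$, whereas the bound in \cite{sd1} for a known subspace is linear. We do not prove that this loss is necessary. The exponents of $Q$ are chosen for easy checking, so the results should be read as asymptotic statements.

\section{Problem Solution}
\label{sec:alg}
Put $m=Q^3$ and $\rho=\sqrt R+20\Delta$. A \emph{lattice point} is an element of $Q^{-42}\mathbb Z^2$. Let $\GG$ be the set of lattice points with $\rho\le|\nuv|\le2L$. It has at most $L^3$ elements. Define
\[
Z(\nuv)=\langle y,\Pi(\nuv)y\rangle-\E\langle\omega,\Pi(\nuv)\omega\rangle,\qquad G(\xv,\xv')=e^{i[\xv,\xv']}Z(\xv-\xv').
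\]
Thus $G(\xv,\xv')$ is $\langle\Pi(\xv)^*y,\Pi(\xv')^*y\rangle$ with the noise bias removed. Note that $Z(-\nuv)=\overline{Z(\nuv)}$.

A point $\nuv\in\GG$ is \emph{active} if $|Z(\nuv)|\ge Q^{-7}/R$. It is a \emph{peak} if it also maximizes $|Z|$ among the points of $\GG$ within $2\Delta$ of it, with ties broken by a fixed order. Peaks are more than $2\Delta$ apart. Two lattice points are \emph{adjacent} if their difference is active. A list of points $\xv_1,\dots,\xv_m,\zv_1,\dots,\zv_m\in\GG$ is an \emph{anchor} if:
\begin{itemize}
\item[(A1)] its $2m$ points are pairwise adjacent;
\item[(A2)] the $2m^2$ vectors $\pm(\xv_p-\zv_q)$ are pairwise at least $Q^7$ apart;
\item[(A3)] the matrix $[G(\xv_p,\zv_q)]_{p,q}$ has entries of modulus at most $2Q/R$, and lies within Frobenius distance $Q^{-12}/R$ of a matrix of rank at most $Q$.
\end{itemize}
Condition (A3) is checked by a singular value decomposition. The algorithm has four steps.
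\begin{enumerate}
\item Evaluate $Z$ on $\GG$ and list the peaks.
\item For each pair of peaks, form the set of peaks adjacent to both. If it is nonempty, draw $2m$ points from it independently and uniformly. If they form an anchor, collect all lattice points adjacent to at least $m$ of them, and keep a maximal subset with mutual distances above $6\Delta$. End the search as soon as this subset has $R$ points $\uv_1,\dots,\uv_R$.
\item Let $\hat\dv_{jk}$ be the peak nearest to $\uv_j-\uv_k$. Let $\tilde\rv_j$ be the coordinatewise lower median of $\hat\dv_{jk}-\hat\dv_{1k}$ over $k\notin\{1,j\}$.
\item Form the two matrices $[G(\pm\tilde\rv_j,\pm\tilde\rv_k)]_{j,k}$, with the diagonal and all entries of modulus above $2Q/R$ set to zero. Return the one with the larger spectral norm as $\widehat\Gm$, and the corresponding points $\pm\tilde\rv_j$ as $\hat\rv_j$.
\end{enumerate}
There are at most $CL^4$ pairs of peaks, and each costs $Q^CL^2$ operations.

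\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}
By (\ref{eq:group}), the sources $j$ and $k$ contribute to $Z(\nuv)$ the term
\[
e^{i\theta_{jk}(\nuv)}\,\bv_k^H\Am(\dv_{jk}-\nuv)\bv_j,\qquad \theta_{jk}(\nuv)=[\rv_j,\rv_k]+[\rv_j+\rv_k,\nuv].
\]
The terms with $j=k$ sum to
\begin{equation}
\label{eq:S}
S(\nuv)=\sum_{j=1}^R|c_j|^2e^{2i[\rv_j,\nuv]}\,\hv_j^H\Am(-\nuv)\hv_j .
\end{equation}
We use two elementary facts about the shifts. Every nontrivial integer combination of them has density at most $L^{-2}$. Also, $\chi(\nuv):=\E e^{2i[\rv_j,\nuv]}$ is a product of two sinc functions, so
\begin{equation}
\label{eq:chi}
|\chi(\nuv)|\le1/|\nuv|,\qquad \int\chi(\nuv)^2d\nuv=1 .
\end{equation}

\begin{lemma}
\label{le:dec}
With probability at least $1-CQ^{-2}$, every $\nuv\in\GG$ satisfies
\[
Z(\nuv)=\sum_{j\ne k}e^{i\theta_{jk}(\nuv)}\psi(\dv_{jk}-\nuv)\,\bv_k^H\bv_j+S(\nuv)+E(\nuv),
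\]
where $|E(\nuv)|\le Q^{-43}/R$ and $|S(\nuv)|\le CQ\|\Am(\nuv)\|/\sqrt R$.
\end{lemma}
The proof is given in Appendix~\ref{app:dec}. The term $S$ is not negligible in general. It matters only on the deterministic symmetric set
\[
\Gamma=\Big\{\nuv:\ \sup_{|\dl|\le20\Delta}\|\Am(\nuv+\dl)\|\ge Q^{-44}/\sqrt R\Big\}.
\]
Call a pair $j\ne k$ \emph{good} if $|\hv_k^H\hv_j|\ge Q^{-5}$ and $\dv_{jk}\notin\Gamma$, and \emph{bad} otherwise.

\begin{lemma}
\label{le:geo}
The area of $\Gamma$ is at most $\gamma L^2$, where $\gamma:=Q^{91}\Delta^2R/L\le1/R$. A given pair is bad with probability at most $2Q^{-9}$. With probability at least $1-CQ^{-2}$, the following statements hold.
\begin{itemize}
\item[(a)] $|\dv_{jk}|\ge2\rho$ for $j\ne k$. Moreover, $|\rv_j+\rv_{j'}-\rv_k-\rv_{k'}|>Q^7+100\Delta$ unless $\{j,j'\}=\{k,k'\}$.
\item[(b)] For every $\uv\in\mathbb R^2$, at most $CQ$ triples with $k\notin\{j,j'\}$ have $\rv_j+\rv_{j'}-\rv_k$ within $5\Delta$ of $\uv$. At most $CQ^2$ quadruples with $\{j,j'\}\cap\{k,k'\}=\emptyset$ have $\rv_j+\rv_{j'}-\rv_k-\rv_{k'}$ within $5\Delta$ of $\uv$.
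\item[(c)] For every $\uv\in\mathbb Z^2$ with $|\uv|\le4L$, at most $CQ$ indices $j$ have $\uv-\rv_j\in\Gamma$.
\item[(d)] Every index forms a bad pair with at most $Q^{-8}R$ others.
\item[(e)] The matrix $\Wm=[e^{2i[\rv_j,\rv_k]}]_{j,k}$ satisfies $\|\Wm\|\le QR^{3/4}$.
\end{itemize}
\end{lemma}
The proof is given in Appendix~\ref{app:geo}. From now on we work on the events of Lemmas~\ref{le:dec} and \ref{le:geo}. The probabilities of further exceptional events are computed without conditioning on them.

An active point is \emph{true} if it lies within $\Delta$ of some $\dv_{jk}$ with $j\neq k$, and \emph{false} otherwise. At a false point, Lemma~\ref{le:dec} gives $|S(\nuv)|\ge Q^{-7}/(2R)$. Hence
\begin{equation}
\label{eq:false}
\nuv\text{ false}\ \Longrightarrow\ \|\Am(\nuv)\|\ge Q^{-9}/\sqrt R,\ \text{ and all points within $20\Delta$ of $\nuv$ lie in }\Gamma .
\end{equation}

\begin{lemma}
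\label{le:peak}
Let $(j,k)$ be good.
\begin{itemize}
\item[(i)] Exactly one peak lies within $20\Delta$ of $\dv_{jk}$, and it lies within $Q^{-17}$ of $\dv_{jk}$.
\item[(ii)] Let $|\rv_0|\le L$, and let $\xv,\xv'$ be lattice points within $2Q^{-17}$ of $\rv_j-\rv_0$ and $\rv_k-\rv_0$. Then they are adjacent, and $|G(\xv,\xv')-\betav_k^H\betav_j|\le CQ^{-16}/R$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nuv$ be a lattice point within $20\Delta$ of $\dv_{jk}$. By Lemma~\ref{le:geo}(a), $\nuv\in\GG$, and only the term $(j,k)$ of the sum in Lemma~\ref{le:dec} can be nonzero. Goodness gives $|S(\nuv)|\le CQ^{-43}/R$ and $Q^{-6}/R\le|\bv_k^H\bv_j|\le Q/R$. Therefore
\begin{equation}
\label{eq:local}
Z(\nuv)=\bv_k^H\bv_j\big(e^{i\theta_{jk}(\nuv)}\psi(\dv_{jk}-\nuv)+O(Q^{-37})\big).
\end{equation}
By (\ref{eq:lip}) and Assumption~\ref{as:1}, $|\psi(\dl)-1|\le C|\dl|+Q^{-50}$. So $|Z|/|\bv_k^H\bv_j|$ is at least $1-CQ^{-37}$ at the lattice point nearest to $\dv_{jk}$. It is at most $1-Q^{-35}+CQ^{-37}$ at distance $Q^{-17}$ or more. No point at distance between $\Delta$ and $20\Delta$ is active. This proves (i).

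For (ii), direct expansion gives
\[
[\rv_j-\rv_0,\rv_k-\rv_0]+\theta_{jk}(\dv_{jk})=[\rv_0,\rv_j]-[\rv_0,\rv_k].
\]
The bracket is $C$-Lipschitz for arguments of size $O(L)$. The claim now follows from (\ref{eq:local}).
\end{proof}

The next lemma is the main step. It shows that side lobes cannot produce an anchor, whatever their arrangement.

\begin{lemma}
\label{le:false}
Outside an event of probability at most $Q^{-2}$, fewer than $m^2/10$ of the differences $\xv_p-\zv_q$ of any anchor are false.
\end{lemma}
\begin{proof}
\emph{Reduction to finitely many events.} Let $n=\lceil m^2/10\rceil$, and suppose that an anchor has a set $I$ of $n$ false differences. The truncated singular value decomposition in (A3) is $1/R$ times a product of an $m\times Q$ and a $Q\times m$ matrix, with entries bounded by $2Q^4$. Round these entries to precision $Q^{-30}$. This gives a matrix $\Mm$ within $2Q^{-12}/R$ of $[G(\xv_p,\zv_q)]$, taken from a fixed family of size $Q^{CmQ}$. On $I$ we have $Z=S+E$. So $(S(\nuv))_{\nuv\in I}$ lies within Euclidean distance $3Q^{-12}/R$ of a vector determined by $\Mm$ and the points of the anchor. By (\ref{eq:false}), the vector
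\[
X=\big(\sqrt R\,S(\nuv)/\|\Am(\nuv)\|\big)_{\nuv\in I}\in\mathbb C^n
\]
then lies within $3Q^{-3}$ of a vector $X_0$ determined by the points, $I$ and $\Mm$. These data can be chosen in at most $L^{6m}2^{m^2}Q^{CmQ}\le e^{Cm^2}$ ways. As $C_0$ is large, it suffices to show that
\begin{equation}
\label{eq:ball}
\Pr\big[\|X-X_0\|\le3Q^{-3}\big]\le Q^{-3n}
\end{equation}
for each fixed choice that satisfies (A2) and has $\Am(\nuv)\ne\bm0$ on $I$.

\emph{Variance in every direction.} By (\ref{eq:S}), $X=\sum_j\lambda_j\xi_j$, where $\lambda_j=\sqrt R|c_j|^2\le Q/\sqrt R$ and $\sum_j\lambda_j^2\ge1$. The vectors $\xi_j$ are i.i.d., have norm at most $m$, and have entries
\[
e_\nuv(\rv_j)\,\hv_j^H\Am(-\nuv)\hv_j/\|\Am(\nuv)\|,\qquad e_\nuv(\rv):=e^{2i[\rv,\nuv]} .
\]
Consider the $2n+1\le Q^6$ functions $1$ and $e_{\pm\nuv}$, $\nuv\in I$. By (A2) and (\ref{eq:chi}), their pairwise inner products under the law of $\rv_j$ have modulus at most $2Q^{-7}$. So their Gram matrix dominates $\Id/2$, and for any coefficients $a_\nuv$,
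\[
\mathrm{Var}\Big(\mathrm{Re}\sum_{\nuv\in I}a_\nuv e_\nuv(\rv_j)\Big)\ge\frac14\sum_{\nuv\in I}|a_\nuv|^2 .
\]
For any $K\times K$ matrix $\Am$ we also have
\[
\E|\hv_j^H\Am\hv_j|^2=\frac{|\mathrm{Tr}\,\Am|^2+\|\Am\|_F^2}{K(K+1)}\ge\frac{\|\Am\|^2}{2Q^2}.
\]
Conditioning on $\hv_j$, we obtain $\mathrm{Var}(\mathrm{Re}\langle\xi_j,g\rangle)\ge\|g\|^2/(8Q^2)$ for all $g\in\mathbb C^n$.

\emph{Small-ball estimate.} If $U$ is real with $|U|\le1$ and $U'$ is an independent copy, then $|\E e^{iU}|^2=\E\cos(U-U')\le1-\mathrm{Var}(U)/2$. Hence
\[
\big|\E e^{i\mathrm{Re}\langle X,g\rangle}\big|\le e^{-\|g\|^2/(32Q^2)}\qquad\text{for }\|g\|\le\sqrt R/Q^4 .
\]
Let $g$ have $2n$ independent real $\mathcal N(0,Q^6)$ coordinates. The probability in (\ref{eq:ball}) is at most
\[
e^{9/2}\,\E e^{-Q^6\|X-X_0\|^2/2}\le e^{9/2}\,\E_g\big|\E_Xe^{i\mathrm{Re}\langle X,g\rangle}\big|
\le e^{9/2}\Big[(1+Q^4/16)^{-n}+2^ne^{-R/(4Q^{14})}\Big].
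\]
The last term bounds $\Pr[\|g\|>\sqrt R/Q^4]$. Since $R\ge Q^{25}$ and $n\le Q^6$, this proves (\ref{eq:ball}).
\end{proof}

\begin{lemma}
\label{le:sound}
Suppose that the conclusion of Lemma~\ref{le:false} holds. For every anchor there are a sign $\varepsilon$ and a vector $\wv$ such that every lattice point adjacent to at least $m$ anchor points lies within $3\Delta$ of $\{\varepsilon\rv_j+\wv\}_j$.
\end{lemma}
\begin{proof}
We first prove the following claim, for $0\le a\le2\Delta$ and a suitable $C$:
\begin{itemize}
\item[($\ast$)] if $\uv-\rv_j$ is within $a$ of an active point for more than $CQ$ indices $j$, then $\uv$ is within $a+\Delta$ of a source.
\end{itemize}
False points account for at most $CQ$ indices, by (\ref{eq:false}) and Lemma~\ref{le:geo}(c) applied to an integer point nearest to $\uv$. For a true point, $\uv$ is within $a+\Delta$ of $\rv_j+\rv_{j'}-\rv_k$ with $k\ne j'$. By Lemma~\ref{le:geo}(b), the case $k\ne j$ accounts for at most $CQ$ indices. So $k=j$ occurs, which proves ($\ast$).

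Let $\xv,\xv'$ be the two points among $\xv_1,\dots,\xv_m$ with the fewest false differences. At least $0.8m$ of the points $\zv_q$ have true differences with both. For each such point $\zv$, choose indices with
\[
|\xv-\zv-\dv_{jk}|\le\Delta,\qquad|\zv-\xv'-\dv_{j'k'}|\le\Delta .
\]
Then $\xv-\xv'$ is within $2\Delta$ of $\rv_j+\rv_{j'}-\rv_k-\rv_{k'}$. Anchor points are at least $\rho$ apart, so different points $\zv$ give different quadruples. By Lemma~\ref{le:geo}(b), all but $CQ^2$ of them have $k=j'$ or $j=k'$. In either case $\xv-\xv'$ is within $2\Delta$ of a difference $\dv_{ll'}$, and the pair $(l,l')$ is unique by Lemma~\ref{le:geo}(a).

If $k=j'$, then $j=l$, and $\zv$ is within $\Delta$ of $\rv_k+(\xv-\rv_l)$. If $j=k'$, then $k=l'$, and $\zv$ is within $\Delta$ of $-\rv_j+(\xv+\rv_{l'})$. Hence at least $m/3$ anchor points lie within $\Delta$ of distinct elements of one set $\{\varepsilon\rv_j+\wv\}_j$.

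The active set is symmetric. By (A1), we can apply ($\ast$) with $a=\Delta$ to $\varepsilon(\uv-\wv)$ for every anchor point $\uv$. So the whole anchor lies within $2\Delta$ of that set. A second application, with $a=2\Delta$, finishes the proof.
\end{proof}

\begin{lemma}
\label{le:complete}
Outside an event of probability at most $CQ^{-2}$, Step 2 finds $R$ points.
\end{lemma}
\begin{proof}
We may assume that $(2,1)$ and $(3,1)$ are good. Let $\mathcal N$ be the set of peaks adjacent to both the peak near $\dv_{21}$ and the peak near $\dv_{31}$. Call $j\ge4$ \emph{regular} if it forms good pairs with $1$, $2$ and $3$. All but $CQ^{-8}R$ indices are regular. For regular $j$, the peak near $\dv_{j1}$ belongs to $\mathcal N$ by Lemma~\ref{le:peak}. We show that $\mathcal N$ has few other elements.

Let $\xv\in\mathcal N$ be another element, and put $\uv=\xv+\rv_1$. A square of side $4\Delta$ contains at most four peaks. So at most $CQ^{-8}R$ such elements have $\uv$ within $2\Delta$ of a source. Consider the remaining ones. For each $l\in\{1,2,3\}$, the point $\uv-\rv_l$ is either within $1$ of a false point, or within $2\Delta$ of some $\dv_{jk}$ with $k\ne l$.

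Suppose first that only differences with $j,k\ge4$ occur. Let $\Omega$ be the union of $\Gamma$ and the squares of radius $3\Delta$ around all such differences. It has area at most $2\gamma L^2$ and is independent of $\rv_1,\rv_2,\rv_3$. By (\ref{eq:false}), the square of radius $1$ around $\uv$ lies in $\bigcap_{l\le3}(\rv_l+\Omega)$, and these squares are disjoint. The expected area of the intersection is at most
\[
(2\gamma)^3L^2=8Q^{273}\Delta^6R^3/L\le8Q^{-27}R .
\]

Otherwise $\uv$ is within $2\Delta$ of $\wv=\rv_l+\rv_j-\rv_k$, where $l\le3$ and $\min\{j,k\}\le3$. There are at most $18R$ such expressions, and each accounts for at most four peaks. All but at most $27$ of them omit some index $l'\le3$. Then $\wv-\rv_{l'}$ must lie in $\Gamma$, or within $4\Delta$ of some $\dv_{j'k'}$ with $k'\ne l'$. Integration over $\rv_{l'}$ bounds the probability of this by $\gamma+CR^2\Delta^2/L^2\le2\gamma$. So the expected number of these elements is at most $C$.

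By Markov's inequality, outside an event of probability $Q^{-2}$, the set $\mathcal N$ consists of the peaks of the regular indices and at most $CQ^{-8}R$ other points. By Lemma~\ref{le:geo}(d), with probability at least $1-Cm^2Q^{-8}=1-CQ^{-2}$, the $2m$ draws come from distinct regular indices that are pairwise good. Then (A2) follows from Lemma~\ref{le:geo}(a). Conditions (A1) and (A3) follow from Lemma~\ref{le:peak}(ii) with $\rv_0=\rv_1$, because $\Gm_0$ has rank at most $K\le Q$ and $CmQ^{-16}\le Q^{-12}$.

Finally, fix any $j$. The probability that more than $m$ draws fail to come from a regular good partner of $j$ is at most $(CQ^{-8})^m\le L^{-2}$. Outside these $R$ events, the lattice point nearest to each $\dv_{j1}$ is adjacent to at least $m$ anchor points. By ($\ast$), every collected point is within $3\Delta$ of some $\dv_{j1}$. The maximal separated subset therefore has exactly $R$ points.
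\end{proof}

We now conclude. By Lemmas~\ref{le:sound} and \ref{le:complete}, Step 2 ends with $|\uv_j-\varepsilon\rv_j-\wv|\le3\Delta$ for all $j$, after relabeling. By Lemma~\ref{le:peak}(i), $\hat\dv_{jk}$ is within $Q^{-17}$ of $\varepsilon\dv_{jk}$ for every good pair. By Lemma~\ref{le:geo}(d), the medians satisfy
\[
|\varepsilon\tilde\rv_j-(\rv_j-\rv_0)|\le2Q^{-17},
\]
where $\rv_0$ is the source that corresponds to $\uv_1$.

Consider the matrix of Step 4 with the sign $\varepsilon$. On good pairs it differs from $\Gm_0$ by at most $CQ^{-16}/R$. On the other entries, of which there are at most $2Q^{-8}R^2$, it differs by at most $3Q/R$. So its Frobenius distance from $\Gm_0$ is at most $CQ^{-3}$. Since $\Gm_0$ has trace one and rank at most $Q$, we have $\|\Gm_0\|\ge1/Q$.

For the other sign, use $G(-\xv,-\xv')=e^{2i[\xv,\xv']}\overline{G(\xv,\xv')}$. Up to conjugation by a diagonal unitary, that matrix is within $CQ^{-3}$ of the entrywise product $\Wm\circ\overline{\Gm_0}$. Schur's inequality for positive semidefinite multipliers and Lemma~\ref{le:geo}(e) give
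\[
\|\Wm\circ\overline{\Gm_0}\|\le\|\Wm\|\max_j|c_j|^2\le Q^2R^{-1/4}\le Q^{-3}.
\]
Hence Step 4 selects the sign $\varepsilon$. The total failure probability is at most $CQ^{-2}\le1/Q$. \hfill$\square$

\section{Conclusions}
\label{sec:con}
We showed that one record determines a random delay-Doppler scene, in polynomial time and below the resolution limit, when the waveform subspace is deterministic and unknown. For a single emitter and weak noise it determines the waveform too, to any fixed accuracy. Three questions remain open: 1) whether $R$ can exceed $\sqrt L$, where individual peaks sink below the typical level of the ambiguity function; 2) what the optimal localization error is; 3) what can be recovered when the side lobes have constant height.

\appendices
\section{Proof of Lemma~\ref{le:dec}}
\label{app:dec}
We use three standard facts. The first is Moyal's identity \cite{groch},
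\begin{equation}
\label{eq:moyal}
\int|\langle u,\Pi(\nuv)v\rangle|^2d\nuv=L\|u\|^2\|v\|^2 .
\end{equation}
The second follows from the Hanson--Wright inequality \cite{rv}. If $\xi$ consists of independent signs or of independent standard complex Gaussians, and $t\ge1$, then $|\xi^H\Mm\xi-\mathrm{Tr}\,\Mm|\le Ct\|\Mm\|_F$ with probability at least $1-4e^{-t}$. The third concerns variables $Y_j\in[0,M]$ whose conditional means given the past are at most $p_j$:
\begin{equation}
\label{eq:chernoff}
\Pr\Big[\sum_jY_j\ge2\sum_jp_j+Mt\Big]\le e^{-t}.
\end{equation}
It follows from $e^x\le1+2x$ on $[0,1]$.

Fix $\nuv\in\GG$. Each of the following estimates for this $\nuv$ fails with probability at most $CL^{-5}$, which allows a union bound over $\GG$. Recall that $\log L\le Q$.

\emph{The term $S$.} By (\ref{eq:chi}), $|\E S(\nuv)|\le\|\Am(\nuv)\|/\sqrt R$. Since $\sum_j|c_j|^4\le Q/R$, Hoeffding's inequality gives the stated bound.

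\emph{Cross side lobes.} Put $\Bm=\Am-\psi\Id$. Then $\|\Bm\|\le Q^{-50}$, and (\ref{eq:moyal}) gives $\int\|\Bm\|^2\le4\Delta^2+K^2L\le2Q^2L$. The variables
\[
X_{jk}=\|\Bm(\dv_{jk}-\nuv)\|^2+\|\Bm(\dv_{kj}-\nuv)\|^2
\]
are at most $2Q^{-100}$. Their conditional mean, given either $\rv_j$ or $\rv_k$, is at most $p=4Q^2/L$. Apply (\ref{eq:chernoff}) conditionally on $\rv_j$. It shows that every $Y_j=\sum_{k<j}X_{jk}$ is at most $M=C(Rp+Q^{-99})$. Apply it again to $\min\{Y_j,M\}$, revealing $\rv_1,\rv_2,\dots$ in order. This gives
\[
\sum_{k<j}X_{jk}\le C(R^2p+MQ)\le CQ^{-98}.
\]
Multiplying the $\hv_j$ by independent signs does not change their law. As a quadratic form in these signs, $\sum_{j\ne k}e^{i\theta_{jk}(\nuv)}\bv_k^H\Bm(\dv_{jk}-\nuv)\bv_j$ has zero diagonal and Frobenius norm at most $CQ^{-48}/R$. So its modulus is at most $CQ^{-47}/R$.

\emph{Noise.} The noise-free signal has mean energy one. Its norm is therefore at most $Q$, outside a single event of probability $Q^{-2}$. Given such a signal, the two signal-noise terms of $Z(\nuv)$ are Gaussian with variance at most $Q^3/L$. The centered noise-noise term is a Gaussian quadratic form of Frobenius norm at most $\sigma^2\sqrt P\le Q/\sqrt L$. All three terms are thus at most $CQ^2/\sqrt L\le Q^{-47}/R$. \hfill$\square$

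\section{Proof of Lemma~\ref{le:geo}}
\label{app:geo}
We need a maximal form of (\ref{eq:moyal}). For $a\ge1$,
\begin{equation}
\label{eq:max}
\int\sup_{|\dl|\le a}|\langle u,\Pi(\nuv+\dl)v\rangle|^2d\nuv\le Ca^2L\|u\|_*^2\|v\|_*^2 .
\end{equation}
By covering, it suffices to take $a=1$. For $\dl=(\tau,f)$, the inner product has the same modulus as $F(\tau,f)=\langle\Pi(0,-f)u,\Pi(\nuv)\Pi(\tau,0)v\rangle$. The fundamental theorem of calculus in each variable gives
\[
\sup_{[-1,1]^2}|F|^2\le C\int_{[-1,1]^2}\big(|F|^2+|\partial_\tau F|^2+|\partial_fF|^2+|\partial_\tau\partial_fF|^2\big).
\]
Each of the four functions has the form $\langle\tilde u,\Pi(\nuv)\tilde v\rangle$, with $\|\tilde u\|\le C\|u\|_*$ and $\|\tilde v\|\le\|v\|_*$. Integrating over $\nuv$ with (\ref{eq:moyal}) proves (\ref{eq:max}).

Applied to the $K^2$ entries of $\Am$, (\ref{eq:max}) bounds the area of $\Gamma$ by $C\Delta^2K^2L\cdot Q^{88}R\le\gamma L^2$. Given $(\rv_j,\hv_j)$, the pairs $(j,k)$ are bad independently, each with probability at most $KQ^{-10}+\gamma\le2Q^{-9}$. Items (c) and (d) follow from (\ref{eq:chernoff}) and a union bound. By the density bound, item (a) fails with probability at most $C(R^2\rho^2+R^4Q^{14}\Delta^2)/L^2\le Q^{-2}$.

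For (b), fix an integer point of norm at most $3L$. The expected number of triples or quadruples whose combination lies within $6\Delta$ of it is at most $CR^4\Delta^2/L^2\le1/e$. Tuples with disjoint index sets are independent. So $5Q$ disjoint ones occur with probability at most $e^{-5Q}\le L^{-5}$. Take a union bound over the integer points, and for each $\uv\in\mathbb R^2$ take a maximal disjoint family. It follows that all tuples counted in (b) meet one set of at most $20Q$ indices. Now fix one such index and its position in the tuple. For triples, (a) determines the other two indices up to order, which gives the bound $CQ$. For quadruples, the other three indices form, up to an overall sign, a triple of the kind just counted. This gives $CQ^2$.

For (e), $\Wm$ is Hermitian and $[\Wm^2]_{jl}=\sum_ke^{2i[\dv_{jl},\rv_k]}$. For $j\ne l$, condition on $\rv_j$ and $\rv_l$ and use (\ref{eq:chi}). This gives
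\[
\E|[\Wm^2]_{jl}|^2\le C\big(R+R^2\,\E\chi(\dv_{jl})^2\big)\le CR .
\]
So $\E\|\Wm\|^4\le CR^3$, and Markov's inequality applies. \hfill$\square$

\section{Proof of Theorem~\ref{th:wave}}
Here the $b_j$ are scalars with independent uniform phases, and $y=Hs+\omega$ with $H=\sum_jb_j\Pi(\rv_j)$. All limits are taken as $Q\to\infty$, and they are uniform in the other parameters. Constants $C_\epsilon$ depend only on $\epsilon$.

\emph{The waveform is close to the range of $H^*$.} Fix $n$ and expand $\E\langle(H^*H)^ns,s\rangle$ into words. Averaging over the phases keeps only the words in which the indices taken from $H$ are a permutation of those taken from $H^*$. By (\ref{eq:group}), the product of shift operators in such a word is a scalar of modulus one. Words with fewer than $n$ distinct indices have total weight $O_n(Q/R)$. Each other word defines a pairing of its $2n$ positions. Its scalar is the product of $e^{\pm2i[\rv_j,\rv_k]}$ over the pairs $j,k$ that cross.

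Suppose that some pair $j$ has a crossing. Averaging over $\rv_j$ gives $\chi$ evaluated at a nontrivial signed sum of other shifts. By (\ref{eq:chi}), its mean modulus is at most $1/L$. Hence the moment converges to the number of non-crossing pairings, which is the $n$-th Catalan number.

These are the moments of the Marchenko--Pastur law $\mu$ on $[0,4]$, which has no atom at zero. So there is a real polynomial $q$, depending only on $\epsilon$, with $\int(1-xq(x))^2d\mu\le\epsilon^3/100$. Put $v=Hq(H^*H)s$. By Markov's inequality, for large $Q$ and with probability at least $1-\epsilon/2$,
\begin{equation}
\label{eq:range}
\|s-H^*v\|\le\epsilon/4,\qquad\|v\|\le C_\epsilon .
\end{equation}

\emph{The estimated channel is accurate on $s$ and $v$.} We have $\Gm_0=\betav\betav^H$, where $\betav=(\beta_j)_j$ is a unit vector. On the event of Theorem~\ref{th:main}, $\|\hat\betav-\betav\|\le CQ^{-3}$ after a change of global phase. That change only multiplies $\hat s$ by a phase. By (\ref{eq:group}),
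\[
H_1:=\widehat H\Pi(\rv_0)=\sum_jb_j'\Pi(\rv_j+\dl_j),\qquad|\dl_j|\le2Q^{-17},\quad\sum_j|b'_j-b_j|^2\le CQ^{-6}.
\]
Write $(H_1-H)^*=\sum_jF_j$, where $F_j=\overline{b_j'}\,\Pi(\rv_j+\dl_j)^*-\overline{b_j}\,\Pi(\rv_j)^*$. By (\ref{eq:group}) and (\ref{eq:lip}),
\begin{align}
\|F_ju\|&\le\eta_j\|u\|_*, &&\textstyle\sum_j\eta_j^2\le CQ^{-6},\label{eq:F1}\\
|\langle F_ju,F_k\tilde u\rangle|&\le w_jw_k\sup_{|\dl|\le1}|\langle u,\Pi(\dv_{jk}+\dl)\tilde u\rangle|, &&\textstyle\sum_jw_j^2\le4,\label{eq:F2}
\end{align}
with $\eta_j=|b_j'-b_j|+C|\dl_j||b_j|$ and $w_j=|b_j|+|b_j'|$.

Fix $j\ne k$. Split $v=\sum_{J\subseteq\{j,k\}}v_J$, where $v_J$ collects the words whose indices meet $\{j,k\}$ exactly in $J$. We claim that
\begin{equation}
\label{eq:words}
\E\|v_J\|_*^4\le C_\epsilon(Q/R)^{2|J|}.
\end{equation}
Indeed, $\|\cdot\|_*$ is equivalent to a Hilbert norm, whose fourth power we expand into quadruples of words. By (\ref{eq:lip}), each term is at most $C_\epsilon$ times the product of the moduli of its gains. It survives the phase average only if every index occurs an even number of times. Each index of $J$ occurs at least four times and contributes at most $(Q/R)^2$. The sum over each other index contributes at most one. This proves (\ref{eq:words}).

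Expand $\langle F_jv,F_kv\rangle$ into the terms $\langle F_jv_J,F_kv_{J'}\rangle$. If $J\cup J'=\{j,k\}$, we use (\ref{eq:F1}). Otherwise one of $\rv_j,\rv_k$ is independent of the other shift and of both vectors, and we use (\ref{eq:F2}) with (\ref{eq:max}). By (\ref{eq:words}), this gives
\[
|\langle F_jv,F_kv\rangle|\le\eta_j\eta_kU_{jk}+w_jw_kV_{jk},\qquad\E U_{jk}^2\le C_\epsilon(Q/R)^2,\quad\E V_{jk}^2\le C_\epsilon/L,
\]
where $U_{jk}$ and $V_{jk}$ do not depend on the estimates. Setting $U_{jj}=V_{jj}=0$, we get
\[
\|(H_1-H)^*v\|^2\le CQ^{-6}\big(\|v\|_*^2+\|{\bf U}\|_F\big)+4\|{\bf V}\|_F .
\]
The right side has mean at most $C_\epsilon(Q^{-5}+R/\sqrt L)$. So $\|(H_1-H)^*v\|\to0$ in probability. The operators $F_j^*$ obey (\ref{eq:F1}) and (\ref{eq:F2}) with $\dv_{kj}$ in place of $\dv_{jk}$. The same argument, applied to the deterministic vector $s$, gives $\|(H_1-H)s\|\to0$ in probability.

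\emph{Conclusion.} We have $\Pi(\rv_0)^*\hat s=(H_1^*H_1+\alpha)^{-1}H_1^*y$. Therefore
\[
\Pi(\rv_0)^*\hat s-s=(H_1^*H_1+\alpha)^{-1}\big[H_1^*(y-H_1s)-\alpha(s-H_1^*v)-\alpha H_1^*v\big],
\]
and so
\[
\|\hat s-\Pi(\rv_0)s\|\le\frac{\|\omega\|+\|(H_1-H)s\|}{2\sqrt\alpha}+\|s-H^*v\|+\|(H_1-H)^*v\|+\frac{\sqrt\alpha}{2}\|v\| .
\]
On the event (\ref{eq:range}), choose $\alpha$ so that the last term is at most $\epsilon/4$. For $Q_\epsilon$ large enough, the first and third terms are each at most $\epsilon/4$, outside an event of probability $\epsilon/2$. \hfill$\square$

\end{document}
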